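# Asymptotically Instance-Optimal Completion of Fixed-Rank Matrices with Graphs Built from the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-regularized matrix completion is often run without side information, on similarity graphs computed from the entries that are to be fitted. We determine how much such graphs can gain. Consider a bounded, well-conditioned $m\times n$ matrix of fixed rank $k$, with $m\ge n$, whose entries are revealed with probability $p$ in Gaussian noise of known level $\sigma$. Assume that $np\gg\log m$, that $\delta^2=\sigma^2/(np)$ is bounded and that $\sigma^2/(mp)\to0$. Assume also a covering condition, which holds whenever $n\delta^k\to\infty$. We analyze a single gradient step on the Laplacian penalty of a normalized Gaussian graph, taken from a graph-free estimate. Up to an arbitrarily small multiple of $\delta^2$, its mean squared error equals that of the best estimator that knows the matrix up to the order of its rows and columns. For $m\asymp n$, we also compute the asymptotic error of the global minimizers of the regularized problem, with a small ridge term and bounded factors. These minimizers are optimal in the same sense when the rows and columns fill smooth manifolds, whose dimensions then replace the rank in the error. They are not optimal for every matrix.

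**Keywords:** matrix completion; graph Laplacian; empirical Bayes; instance optimality

**MSC:** 15A83, 62C12, 62C25

## 1 Introduction

In recommender systems and sensor networks, a partially observed matrix often has structure beyond low rank: many of its rows, or columns, resemble one another. Rao et al. [21] encode these resemblances in graph Laplacians $L^{\rm r},L^{\rm c}$ and fit a factorization $GH^T$ to the data $M$. Up to a rescaling of the factors, their objective has the form

$$f(G,H)=\frac{\|P_\Omega(GH^T-M)\|_F^2}{2pmn}+\frac{\operatorname{Tr}G^T(\alpha I+\gamma L^{\rm r})G}{2m}+\frac{\operatorname{Tr}H^T(\alpha I+\gamma L^{\rm c})H}{2n},\tag{1}$$

where $\Omega$ is the set of revealed entries and $p$ is the sampling rate.

Dong, Absil and Gallivan [10] developed Riemannian gradient methods for this model. Their real-data experiments contain a result that their analysis does not address. They compute a Gaussian similarity graph from a low-rank approximation of the revealed entries, so the graph carries no new information. Yet it lowers the test error on MovieLens from about 0.984 to 0.957. They remark that further gains call for a better graph construction [10, §6.2.3]. This leaves three questions. Why does such a graph help? How much could any construction gain? Which construction achieves that gain?

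In this paper, we answer these questions for bounded, well-conditioned matrices of fixed rank $k$ in Gaussian noise, under assumptions (A1)–(A4) of Section 3. Put $\delta_{\rm r}^2=\sigma^2/(np)$ and $\delta_{\rm c}^2=\sigma^2/(mp)$. Efficient graph-free estimators have mean squared error $k(\delta_{\rm r}^2+\delta_{\rm c}^2)$ to first order. The rows and the columns of the true matrix form two point clouds in $\mathbb R^k$, with empirical distributions $\mu_{\rm r}$ and $\mu_{\rm c}$. We show that the attainable error is

$$R^\star=\operatorname{mmse}(\mu_{\rm r},\delta_{\rm r})+\operatorname{mmse}(\mu_{\rm c},\delta_{\rm c}),\tag{2}$$

where $\operatorname{mmse}(\mu,\delta)$ is the Bayes risk for estimating a draw from $\mu$ in Gaussian noise of level $\delta$.

Our estimator builds two graphs of relative bandwidth $\varepsilon$ from a graph-free pilot $\tilde X$ and returns

$$\hat X=(I-L^{\rm r})\,\tilde X\,(I-L^{\rm c}).\tag{3}$$

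This is one gradient step on the graph terms of (1). Its error is at most $R^\star+(C\varepsilon^4+o(1))\delta_{\rm r}^2$ (Theorem 5.5), because the Laplacian of a noisy cloud computes the correction in Tweedie's formula for the posterior mean. Conversely, no estimator improves on $R^\star$ by a fixed multiple of $\delta_{\rm r}^2$, even if it is told the matrix up to a relabeling of rows and columns (Theorem 5.8). The matrix is deterministic, and no smoothness or cluster model is imposed on it.

We then ask what happens when (1) is solved to global optimality. For $m\asymp n$, a small $\alpha$ and bounded factors, Theorem 5.9 gives the error of every global minimizer. If the clouds fill manifolds of dimensions $d_{\rm r}$ and $d_{\rm c}$, suitable parameters bring this error arbitrarily close to the optimal value $d_{\rm r}\delta_{\rm r}^2+d_{\rm c}\delta_{\rm c}^2$ (Corollary 6.1). For some other matrices, the minimizer stays a fixed multiple of $\delta_{\rm r}^2$ above $R^\star$ for every fixed $\varepsilon$ and $\gamma$ (Proposition 6.2).

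## 2 Related Work and Discussions

**Matrix completion with graphs.** Laplacian penalties are used in [17, 21, 10, 19]. The guarantees in [18, 21, 24] treat the graph as given and depend on how smooth the matrix is on it. Yang and Ma [26] treat given, possibly inexact, features. These results do not quantify the value of a graph computed from the same noisy entries.

**Matrix completion without graphs.** Nonconvex methods now reach nearly optimal sample sizes for exact recovery [4]. For noisy square matrices, Chen, Fan, Ma and Yan [6] give a Gaussian expansion of a debiased estimator and obtain the sharp error $2k\sigma^2/(np)$. Our pilot satisfies an expansion of the same type. We need it only in the Frobenius norm, and prove it under our assumptions in Appendix A. The benchmark (2) is never larger than their error and can be of smaller order. There is no conflict with their efficiency bound, since our estimator is biased.

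**Empirical Bayes.** Comparison with an oracle that knows the parameters up to permutation goes back to Hannan and Robbins [14]; see also [13]. Brown and Greenshtein [3] insert a kernel density estimate into Tweedie's formula [11] for a sequence of normal means. For matrices, Matsuda and Komaki [20] fit a Gaussian prior, and Wang and Stephens [23] fit flexible priors variationally.

The closest result is EB-PCA, by Zhong, Su and Fan [27]. It matches oracle Bayes message passing for fully observed matrices, with fixed limiting priors and with $\delta_{\rm r},\delta_{\rm c}$ both of order one. That regime is complementary to ours. We allow a vanishing fraction of revealed entries, arbitrary aspect ratios, and clouds with structure at a vanishing noise scale. We also identify the error to accuracy $o(\delta_{\rm r}^2)$ when the error itself tends to zero.

**Graph denoising.** The links between kernel averages, Laplacians and gradients of log-densities are classical [12, 7]. Hein and Maier [15] use graph diffusion to denoise manifolds. The small-noise limit of $\operatorname{mmse}/\delta^2$ is the MMSE dimension of Wu and Verdú [25]. Our bounds on the graph use a covering device from distribution-free kernel regression [9].

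## 3 Notation, definitions and problem statement

We consider a sequence of problems with $m\ge n\to\infty$ and $k$ fixed. Each pair $(i,j)$ belongs to $\Omega$ independently with probability $p$. On $\Omega$ we observe $M_{ij}=M^\star_{ij}+\sigma E_{ij}$, with $\sigma>0$ and independent standard Gaussian $E_{ij}$. The map $P_\Omega$ zeroes the entries outside $\Omega$. We abbreviate $\delta=\delta_{\rm r}\ge\delta_{\rm c}$.

Write the singular value decomposition as $M^\star=\sqrt{mn}\,USV^T$, with $S=\operatorname{Diag}(s_1,\dots,s_k)$, and put

$$a=\sqrt m\,US,\qquad b=\sqrt n\,VS,\qquad\text{so that}\qquad M^\star=aS^{-1}b^T.$$

The rows $a_i\in\mathbb R^k$ are an isometric copy of the rows of $M^\star/\sqrt n$. The rows $b_j$ are an isometric copy of the columns of $M^\star/\sqrt m$. Their empirical distributions are $\mu_{\rm r}$ and $\mu_{\rm c}$. For independent $A\sim\mu$ and $\zeta\sim\mathcal N(0,I_k)$, define

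$$Y=A+\delta\zeta,\qquad \psi=\mathbb E[A\mid Y],\qquad \operatorname{mmse}(\mu,\delta)=\mathbb E|\psi-A|^2\le k\delta^2.\tag{4}$$

**Assumptions.** The following hold throughout, with a fixed $\kappa\ge1$.

- **(A1)** $M^\star$ has rank $k$, $\max|M^\star_{ij}|\le\kappa$, and $s_k\ge1/\kappa$.
- **(A2)** $np/\log m\to\infty$.
- **(A3)** $\delta_{\rm r}$ is bounded and $\delta_{\rm c}\to0$.
- **(A4)** The $a_i$ can be covered by $o(m)$ balls of radius $\delta$, and the $b_j$ by $o(n)$ such balls.

Since $|a_i|,|b_j|\le\kappa$, (A4) is automatic when $n\delta^k\to\infty$. It cannot be dropped (Remark 6.3). Under (A4) we may fix $\eta=\eta_n\to0$ so slowly that the $a_i$ occupy $o(m)$ cubes of a grid of side $\eta\delta$, and the $b_j$ occupy $o(n)$. We call these cubes *cells*.

By passing to subsequences, it suffices to treat two cases. In the *balanced* case, $m/n$ is bounded, so $\delta_{\rm c}\asymp\delta\to0$. In the *tall* case, $m/n\to\infty$, so $\delta_{\rm c}=o(\delta)$.

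**Norms and conventions.** The spectral norm is $\|\cdot\|$, and $\|\cdot\|_r$ is the $L^r$ norm of a random vector. For an $m\times n$ matrix, $\operatorname{rms}(X)=\|X\|_F/\sqrt{mn}$. For a cloud $x\in\mathbb R^{m\times k}$, $\operatorname{rms}(x)=\|x\|_F/\sqrt m$, and similarly in $\mathbb R^{n\times k}$. Relations such as $x=a+o(\delta)$ refer to these norms. Asymptotic statements about random quantities hold in probability. The constants in $O(\cdot)$ may depend on the fixed parameters $\varepsilon$ and $\gamma$, but constants written $C$ do not.

If $x=a+O(\delta)$ and $z=b+O(\delta_{\rm c})+o(\delta)$, then $xS^{-1}z^T-M^\star$ equals $\sqrt n(x-a)V^T+\sqrt m\,U(z-b)^T$ plus a remainder $o(\delta)$ of rank at most $k$. Hence

$$\operatorname{rms}(xS^{-1}z^T-M^\star)^2=\operatorname{rms}(x-a)^2+\operatorname{rms}(z-b)^2+2\chi(x,z)+o(\delta^2),\tag{5}$$

where $\chi(x,z)=\operatorname{Tr}[U^T(x-a)V^T(z-b)]/\sqrt{mn}$.

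**Problem statement.** Given the revealed entries, $k$, $p$, $\sigma$ and a fixed bound $\rho\ge2\kappa^{3/2}$, we seek an estimate $X$ with $\operatorname{rms}(X-M^\star)^2$ as close to $R^\star$ as possible.

## 4 Completion with graphs built from the data

### 4.1 Algorithm

**Graph construction.** Fix $0<\varepsilon\le1/2$. For points $y_1,\dots,y_m$ and a scale $\delta$, define

$$K_{ij}=e^{-|y_i-y_j|^2/(2\varepsilon^2\delta^2)},\qquad d_i=\sum_jK_{ij},\qquad W_{ij}=\frac{K_{ij}}{\varepsilon^2}\Big(\frac1{d_i}+\frac1{d_j}\Big),\tag{6}$$

and $L=\operatorname{Diag}(W\mathbf 1)-W$. This follows the Gaussian construction of [10, §6.2.1], except that the weights are normalized by degrees, the bandwidth is tied to the noise, and no threshold is applied.

**Pilot.** We use singular value projection [16] with trimming. Let $\mathcal P_k$ denote best rank-$k$ approximation. Let $\operatorname{trim}(X)$ zero out all rows of $X$ of norm above $\rho\sqrt n$ and, simultaneously, all columns of norm above $\rho\sqrt m$.

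**Algorithm 4.1** (One-step graph completion)

1. Set $X_0=0$ and $T=2+\lceil\max(0,\log(1/\delta))\rceil$.
2. For $t=0,\dots,T-1$, set $\bar X_t=\operatorname{trim}(X_t)$ and $X_{t+1}=\mathcal P_k\big(\bar X_t-p^{-1}P_\Omega(\bar X_t-M)\big)$. Put $\tilde X=X_T$.
3. Using (6), build $L^{\rm r}$ from the rows of $\tilde X/\sqrt n$ at scale $\delta_{\rm r}$, and $L^{\rm c}$ from the columns of $\tilde X/\sqrt m$ at scale $\delta_{\rm c}$.
4. Return $\hat X$ given by (3).

For any factorization $\tilde X=GH^T$, step 4 is the update $(G,H)\mapsto(G-L^{\rm r}G,\,H-L^{\rm c}H)$. Steps 3 and 4 cost $O(km^2)$ operations.

### 4.2 The regularization parameters

When we study minimizers of (1), we use the graphs of step 3, a fixed $\gamma\ge0$ and $\alpha=\delta^{3/2}$, and we consider

$$\operatorname{minimize}\ f(G,H)\quad\text{over }(G,H)\in[-\rho,\rho]^{m\times k}\times[-\rho,\rho]^{n\times k}.\tag{7}$$

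The ridge term is strong enough to balance the factors, since $\alpha\gg\delta^2$. It causes no first-order bias, since $\alpha\ll\delta$.

## 5 Error analysis

We first study the Laplacian of an arbitrary noisy cloud and deduce the error of Algorithm 4.1. We then prove the matching lower bound and analyze (7).

### 5.1 The Laplacian of a noisy cloud

Let $Y$ be any square-integrable random vector in $\mathbb R^k$. Primes denote an independent copy of the underlying probability space, and $\mathbb E'$ integrates over that copy. With $K(z)=e^{-|z|^2/(2\varepsilon^2\delta^2)}$ and $d(y)=\mathbb EK(y-Y)$, put

$$\omega=K(Y-Y')\Big(\frac1{d(Y)}+\frac1{d(Y')}\Big),\qquad \mathcal L_Yu=\varepsilon^{-2}\,\mathbb E'[\omega\,(u-u')].$$

If $Y=y_I$ for a uniform index $I$, then $\mathcal L_Y$ acts on functions of $I$ as the matrix $L$ of (6).

The first lemma allows arbitrary dependence between a cloud and its perturbation. This is why the graph can be built without splitting the sample.

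**Lemma 5.1 (Stability).** *(a) The operator $\mathcal L_Y$ is self-adjoint and nonnegative, with norm at most $C/\varepsilon^2$ on $L^2$ and $L^4$. For every $r\ge1$,*

$$\mathbb E'\omega\le C,\quad \mathbb E[\omega|Y-Y'|^r]\le C_r(\varepsilon\delta)^r,\quad \|\mathcal L_YY\|_4\le C\delta/\varepsilon,\quad \mathbb E\langle Y,\mathcal L_YY\rangle\le C\delta^2.$$

*(b) For any sequence of pairs with $\|Y-\tilde Y\|_2=o(\delta)$, and for bounded $t\ge0$,*

$$\|\mathcal L_YY-\mathcal L_{\tilde Y}\tilde Y\|_2=o(\delta),\qquad \|(I+t\mathcal L_Y)^{-1}Y-(I+t\mathcal L_{\tilde Y})^{-1}\tilde Y\|_2=o(\delta).$$

*Proof.* Rescale so that $\varepsilon\delta=1$. On a unit grid cube $Q$ we have $d\ge e^{-k/2}\mathbb P(Y\in Q)$. So for every $g\ge0$,

$$\mathbb E[g(Y)/d(Y)]\le e^{k/2}\sum_Q\sup_Qg.\tag{8}$$

For $g(y)=K(y-z)e^{c|y-z|}$, the right side is bounded uniformly in $z$. This gives $\mathbb E'\omega\le C$ and $\mathbb E[\omega e^{c|Y-Y'|}]\le C_c$. Part (a) follows from Jensen's inequality and the symmetry of $\omega$.

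For (b), let $\nu=\|Y-\tilde Y\|_2\le1$, and let $\phi(z)$ be $K(z)$ or $zK(z)$. Both $|\phi(z)|$ and $|\phi(z+h)-\phi(z)|/|h|$, for $|h|\le1$, are at most $CK(z)e^{2|z|}$. Put

$$B=\mathbb E'\big[K(Y-Y')e^{2|Y-Y'|}\big]/d(Y).$$

Jensen's inequality and (8) give $\|B\|_2\le C$. Abbreviate $\phi=\phi(Y-Y')$ and $d=d(Y)$. Use tildes for the corresponding objects built from $\tilde Y$, and set $d^+=\max(d,\tilde d)$. We claim that

$$\mathbb E\big[|\phi-\tilde\phi|/d^+\big]\le C\nu.\tag{9}$$

The event $|Y-\tilde Y|>1$ has probability at most $\nu^2$, so it contributes at most $C\nu\|B+\tilde B\|_2$. Off this event, insert the intermediate term $\phi(\tilde Y-Y')$. The first difference, divided by $d$, contributes at most $C\,\mathbb E[|Y-\tilde Y|B]\le C\nu$. Divide the second by $\tilde d$, condition on the primed variables and apply (8). Its conditional mean is at most $C|Y'-\tilde Y'|$. This proves (9).

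Taking $\phi=K$ in (9) gives $\mathbb E[1-d/d^+]\le C\nu$. Therefore

$$\mathbb E[|\phi|(1/d-1/d^+)]\le C\,\mathbb E[B(1-d/d^+)]\le C\sqrt\nu,$$

and the same holds with tildes. Thus $\mathbb E|\phi/d-\tilde\phi/\tilde d|\le C\sqrt\nu$. Exchanging the two copies handles the other half of $\omega$. It follows that $\mathbb E|\omega-\tilde\omega|\to0$ and $\|\mathcal L_YY-\mathcal L_{\tilde Y}\tilde Y\|_1\to0$. The $L^4$ bound in (a) upgrades the latter convergence to $L^2$.

Finally, let $v=(I+t\mathcal L_Y)^{-1}Y-Y=-t(I+t\mathcal L_Y)^{-1}\mathcal L_YY$. The resolvent is a symmetric Markov operator, so $\|v\|_4=O(1)$. We have

$$(I+t\mathcal L_{\tilde Y})(\tilde v-v)=t(\mathcal L_YY-\mathcal L_{\tilde Y}\tilde Y)+t(\mathcal L_Y-\mathcal L_{\tilde Y})v.$$

The last term is bounded in $L^4$. Its $L^1$ norm is at most $2t\varepsilon^{-2}\mathbb E[|v|\,\mathbb E'|\omega-\tilde\omega|]$, which tends to zero because $\mathbb E'|\omega-\tilde\omega|$ is bounded and has vanishing mean. Hence $\|\tilde v-v\|_2\to0$. ∎

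The next lemma explains the normalization in (6).

**Lemma 5.2 (The Laplacian computes the posterior mean).** *In the model (4), with any compactly supported $\mu$,*

$$\|Y-\mathcal L_YY-\psi\|_2\le C\varepsilon^2\delta,$$

*where $C$ depends only on $k$.*

*Proof.* Take $\delta=1$. Let $\varphi_s$ be the density of $\mathcal N(0,s^2I)$. Put $q=\mu*\varphi_1$, $q_\varepsilon=q*\varphi_\varepsilon$ and $r=q/q_\varepsilon$. Since $\nabla\varphi_\varepsilon(z)=-z\varphi_\varepsilon(z)/\varepsilon^2$,

$$-\mathcal L_YY=(\nabla\log q_\varepsilon+\varphi_\varepsilon*\nabla r)(Y).$$

Tweedie's formula is $\psi=Y+\nabla\log q(Y)$. The quantity to bound is therefore $\varphi_\varepsilon*\nabla r-\nabla r/r$, in $L^2(q)$.

Let $\xi\sim\mathcal N(0,(1+\varepsilon^2)I)$ be independent of $A$, and put

$$\Lambda=(1+\varepsilon^2)^{k/2}\exp\Big(-\frac{\varepsilon^2|\xi|^2}{2(1+\varepsilon^2)}\Big).$$

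Write $\mathbb E_y$ for expectation given $A+\xi=y$. Then

$$r=\mathbb E_y\Lambda,\qquad \nabla r=(1+\varepsilon^2)^{-1}\,\mathbb E_y\Lambda\;\mathbb E_y\xi-\mathbb E_y[\Lambda\xi].$$

From $|\Lambda-1|\le C\varepsilon^2(1+|\xi|^2)$ we get $|\nabla r|\le C\varepsilon^2\mathbb E_y(1+|\xi|^3)$, so $\int|\nabla r|^4q_\varepsilon\le C\varepsilon^8$. Also $\int r^{-2}q_\varepsilon\le\mathbb E\Lambda^{-2}\le2^{k/2}$. Jensen's inequality and Cauchy–Schwarz now give

$$\int|\varphi_\varepsilon*\nabla r|^2q\le\int|\nabla r|^2q_\varepsilon\le C\varepsilon^4,\qquad \int\frac{|\nabla r|^2}{r^2}\,q=\int\frac{|\nabla r|^2}{r}\,q_\varepsilon\le C\varepsilon^4.\qquad∎$$

**Lemma 5.3 (Coupling).** *Let $y=a+\delta\zeta^{\rm r}+o(\delta)$, where the rows $\zeta_i$ of $\zeta^{\rm r}$ are independent standard Gaussian vectors. Given their realization, a uniform index $I$ can be coupled with the model (4) for $\mu_{\rm r}$ so that $\|a_I-A\|_2+\|y_I-Y\|_2=o(\delta)$. In the balanced case the same holds for the columns.*

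*Proof.* Choose a cell with probability proportional to its number of points. Within it, couple the empirical law of the $\zeta_i$ optimally with $\zeta\sim\mathcal N(0,I)$, and draw $A$ independently from the points of the cell. Then $(A,\zeta)$ has the required law, and $|a_I-A|\le\sqrt k\,\eta\delta$.

The expected squared Wasserstein distance between a Gaussian law and the empirical law of $j$ samples from it is bounded, and tends to zero as $j\to\infty$. For fixed $j$, the cells with at most $j$ points contain $o(m)$ points in total. Hence $\|\zeta_I-\zeta\|_2\to0$ in probability. ∎

### 5.2 One gradient step

Let $Z=\sigma p^{-1}P_\Omega(E)$. With $V_j$ and $U_i$ the rows of $V$ and $U$, put

$$\Gamma_i=p^{-1}\sum_{j:(i,j)\in\Omega}V_jV_j^T,\qquad \Gamma_j^{\rm c}=p^{-1}\sum_{i:(i,j)\in\Omega}U_iU_i^T.$$

Appendix A shows that these matrices tend uniformly to $I$, that $\|Z\|\le C\delta\sqrt{mn}$, that $U^TZV/\sqrt{mn}=o(\delta)$, and that

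$$\tilde X=M^\star+ZVV^T+UU^TZ+o(\delta).\tag{10}$$

Given $\Omega$, the rows of $ZV/\sqrt n$ are independent with laws $\mathcal N(0,\delta^2\Gamma_i)$. So $ZV/\sqrt n=\delta\zeta^{\rm r}+o(\delta)$, as Lemma 5.3 requires. Likewise $Z^TU/\sqrt m=\delta_{\rm c}\zeta^{\rm c}+o(\delta)$. In particular, the pilot has squared error $k(\delta_{\rm r}^2+\delta_{\rm c}^2)+o(\delta^2)$.

**Lemma 5.4.** *We have $\tilde X=\tilde a\tilde S^{-1}\tilde b^T$, where*

$$\tilde S=S+o(\delta),\qquad \tilde a=a+ZV/\sqrt n+o(\delta),\qquad \tilde b=b+Z^TU/\sqrt m+o(\delta).$$

*Moreover, $L^{\rm r}$ is the Laplacian of a cloud $y^{\rm r}=\tilde a(I+o(\delta))$. In the balanced case, $L^{\rm c}$ is the Laplacian of a cloud $y^{\rm c}=\tilde b(I+o(\delta))$.*

*Proof.* Put $\tilde a=\tilde XV/\sqrt n$, $\tilde b=\tilde X^TU/\sqrt m$ and $\tilde S=U^T\tilde XV/\sqrt{mn}$. The expansions follow from (10). The factorization holds because $\tilde X$ has rank at most $k$ and $\tilde S$ is invertible.

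Let $\tilde H=\tilde b\tilde S^{-T}$. Then $\tilde H^TV=\sqrt n\,I$, so

$$\tilde H^T\tilde H/n=I+(\tilde H-\sqrt nV)^T(\tilde H-\sqrt nV)/n=I+O(\delta_{\rm c}^2)+o(\delta^2)=I+o(\delta).$$

The cloud $y^{\rm r}=\tilde a(\tilde H^T\tilde H/n)^{1/2}$ is isometric to the rows of $\tilde X/\sqrt n$. The columns are treated by transposition. ∎

**Theorem 5.5.** *Under (A1)–(A4), for every fixed $0<\varepsilon\le1/2$, the output of Algorithm 4.1 satisfies*

$$\big|\operatorname{rms}(\hat X-M^\star)^2-R^\star\big|\le(C\varepsilon^4+o(1))\,\delta^2,$$

*where $C$ depends only on $k$ and $\kappa$.*

*Proof.* Put $\hat a=(I-L^{\rm r})\tilde a$ and $\hat b=(I-L^{\rm c})\tilde b$, so that $\hat X=\hat aS^{-1}\hat b^T+o(\delta)$. By Lemmas 5.1, 5.3 and 5.4,

$$\|\hat a_I-(Y-\mathcal L_YY)\|_2+\|a_I-A\|_2=o(\delta).$$

The error $\psi-A$ is orthogonal to all functions of $Y$. Lemma 5.2 therefore gives

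$$\big|\operatorname{rms}(\hat a-a)^2-\operatorname{mmse}(\mu_{\rm r},\delta)\big|\le(C\varepsilon^4+o(1))\delta^2.\tag{11}$$

Consider the tall case. The cloud $\tilde b$ is the image under a linear contraction of the cloud that defines $L^{\rm c}$. By Lemma 5.1(a), $\operatorname{rms}(L^{\rm c}\tilde b)\le C\delta_{\rm c}/\varepsilon$, so $\hat b=b+o(\delta)$. Also $\operatorname{mmse}(\mu_{\rm c},\delta_{\rm c})=o(\delta^2)$. The claim follows from (5).

In the balanced case, (11) also holds for the columns, and it remains to bound $\chi$. We have

$$U^T(\hat a-a)/\sqrt m=S^{-1}\,\mathbb E[a_I(\hat a_I-a_I)^T].$$

Up to $(C\varepsilon^2+o(1))\delta$, the expectation equals

$$\mathbb E[A(\psi-A)^T]=-\mathbb E[(\psi-A)(\psi-A)^T]=O(\delta^2).$$

The same argument applies to the columns, so $|\chi(\hat a,\hat b)|\le(C\varepsilon^4+o(1))\delta^2$. Now use (5). ∎

### 5.3 A matching lower bound

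**Lemma 5.6.** *If $A\sim\mu$ and $\bar A\sim\bar\mu$ can be coupled with $|A-\bar A|/\delta\to0$ in probability, then $\operatorname{mmse}(\mu,\delta)-\operatorname{mmse}(\bar\mu,\delta)=o(\delta^2)$.*

*Proof.* Take $\delta=1$. Couple the noises so that $Y=\bar Y$ with probability tending to one. Let $g(y)$ be the Bayes rule for $\bar\mu$ when that rule lies within distance $h$ of $y$, and let $g(y)=y$ otherwise. The Bayes correction is bounded in $L^4$, so

$$\|g(\bar Y)-\bar A\|_2\le\operatorname{mmse}(\bar\mu,1)^{1/2}+C/h.$$

For fixed $h$, the difference between $g(Y)-A$ and $g(\bar Y)-\bar A$ tends to zero in probability and is bounded in $L^4$. It thus tends to zero in $L^2$. Let $h\to\infty$, and then exchange $\mu$ and $\bar\mu$. ∎

**Lemma 5.7.** *Let $\pi$ be a uniform permutation. Given $\pi$, observe independent $y_i\sim\mathcal N(a_{\pi(i)},\delta^2\Gamma_i^{-1})$, where the $\Gamma_i$ are deterministic and $\max_i\|\Gamma_i-I\|\to0$. For every $t>0$, uniformly over randomized estimators $\check a$,*

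$$\mathbb P\big(\operatorname{rms}(\check a-a_\pi)^2\le\operatorname{mmse}(\mu_{\rm r},\delta)-t\delta^2\big)\to0.$$

*Proof.* Take $\delta=1$. Move each $a_i$ to the center $\bar a_i$ of its cell. Let $\bar\mu$ be the resulting empirical law, which has $N=o(m)$ atoms. Put $v=\operatorname{mmse}(\bar\mu,1)\le k$.

First consider the law $\mathbb Q$ under which $(A_i,y_i)$ are independent copies of the model (4) for $\bar\mu$. For $\lambda>0$, let

$$g(y)=\sup_z\mathbb E\big[e^{-\lambda|z-A|^2}\mid Y=y\big].$$

Draw $A^1,\dots,A^J$ independently from the posterior given $Y$, and put $\Sigma=\min_z\sum_l|A^l-z|^2$. Then $\mathbb E\Sigma=(J-1)v$. Taking $z=Y$ shows that $\mathbb E\Sigma^2\le CJ^2$. Hence

$$(\mathbb Eg)^J\le\mathbb Eg^J\le\mathbb Ee^{-\lambda\Sigma}\le\exp\big(-\lambda(J-1)v+C\lambda^2J^2\big).$$

The $A_i$ are independent given the observations. By Markov's inequality, the event $\mathcal B=\{\sum_i|\check a_i-A_i|^2\le m(v-t/2)\}$ satisfies

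$$\mathbb Q(\mathcal B)\le e^{\lambda m(v-t/2)}(\mathbb Eg)^m\le e^{-\lambda m(t/2-k/J-C\lambda J)}\le e^{-cm},$$

with $c=c(k,t)>0$, once $J$ is large and $\lambda$ is small.

Now let $\mathbb P$ be the law of $(\bar a_\pi,y)$. Its first marginal is that of $\mathbb Q$, conditioned on the empirical law being $\bar\mu$. This is the most likely of at most $\binom{m+N}{N}=e^{o(m)}$ types [8, §11.1]. The chain rule and the convexity of relative entropy give

$$\operatorname{KL}(\mathbb P\|\mathbb Q)\le o(m)+Cm\big(\eta^2+\max_i\|\Gamma_i-I\|^2\big)=o(m).$$

Thus $\mathbb P(\mathcal B)\le(\operatorname{KL}(\mathbb P\|\mathbb Q)+\log2)/(cm)\to0$. Finally, $\bar a=a+o(1)$, and $v=\operatorname{mmse}(\mu_{\rm r},1)+o(1)$ by Lemma 5.6. ∎

**Theorem 5.8.** *Assume (A1)–(A4). Permute the rows and columns of $M^\star$ by independent uniform permutations $\pi,\tau$, and generate the data from the permuted matrix $M^\star_{\pi,\tau}$. For every $t>0$ and every estimator $\check X$, which may depend on $M^\star$,*

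$$\mathbb P\big(\operatorname{rms}(\check X-M^\star_{\pi,\tau})^2\le R^\star-t\delta^2\big)\to0.$$

*If $\check X$ is equivariant under row and column permutations, the same bound holds for data generated from $M^\star$ itself.*

*Proof.* In this proof $U,V,a,b$ refer to the permuted matrix. Put $\Delta=\check X-M^\star_{\pi,\tau}$.

Condition on $\tau$ and $\Omega$. Then $V$ is known, and row $i$ is a Gaussian linear regression with parameter $a_i$. Its least-squares estimate has covariance $\delta^2\Gamma_i^{-1}$. The residuals are independent of these estimates and of $\pi$. Lemma 5.7 therefore applies to $\check a=\check XV/\sqrt n$, and to $\check aQ'$ for any deterministic matrix $Q'$. In the tall case, the inequality $\operatorname{rms}(\Delta)\ge\operatorname{rms}(\check a-a)$ finishes the proof.

In the balanced case, use

$$\operatorname{rms}(\Delta)^2\ge\operatorname{rms}(UU^T\Delta)^2+\operatorname{rms}\big((I-UU^T)\Delta VV^T\big)^2.\tag{12}$$

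The first term equals $\operatorname{rms}(\check X^TU/\sqrt m-b)^2$. Conditioning on $\pi$ and $\Omega$ instead, we see that it is at least $\operatorname{mmse}(\mu_{\rm c},\delta_{\rm c})-o(\delta^2)$.

The second term equals $\operatorname{rms}(\check a-aQ)^2$, with $Q=I+S^{-1}U^T\Delta V/\sqrt{mn}$. On the event $\operatorname{rms}(\Delta)^2\le R^\star$, we have $\|Q^{-1}-I\|\le C\delta$ and $\operatorname{rms}(\check a)\le C$. For fixed $h>0$, this ball of matrices has an $h\delta$-net of bounded size. Apply Lemma 5.7 to $\check aQ'$ for every $Q'$ in the net. On the same event,

$$\operatorname{rms}(\check a-aQ)\ge(1-C\delta)\operatorname{rms}(\check aQ^{-1}-a)\ge\operatorname{mmse}(\mu_{\rm r},\delta)^{1/2}-(Ch+o(1))\delta.$$

Take $h$ small in terms of $t$ and substitute in (12).

For an equivariant estimator, the law of the error does not depend on $(\pi,\tau)$. ∎

The last assertion covers every method that builds graphs from the revealed entries, whatever its kernel, parameters and solver, provided that it ignores the order of the rows and columns.

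### 5.4 Global minimizers

In the model (4) for $(\mu_{\rm r},\delta_{\rm r})$, write $\psi^{\rm r}$ for the posterior mean, and define $u^{\rm r}$ coordinatewise by

$$u^{\rm r}_l=\big(I+(\gamma/s_l)\mathcal L_Y\big)^{-1}Y_l,\qquad l=1,\dots,k.$$

Define $\psi^{\rm c}$ and $u^{\rm c}$ in the same way from $(\mu_{\rm c},\delta_{\rm c})$.

**Theorem 5.9.** *Assume (A1)–(A4) and that $m/n$ is bounded. For fixed $0<\varepsilon\le1/2$ and $\gamma\ge0$, every global minimizer of (7) satisfies*

$$\operatorname{rms}(GH^T-M^\star)^2=R^\star+\|u^{\rm r}-\psi^{\rm r}\|_2^2+\|u^{\rm c}-\psi^{\rm c}\|_2^2+o(\delta^2).$$

*Proof.* We reduce (7) to two quadratic problems. Put

$$\Phi_{\rm r}(x)=\tfrac12\operatorname{rms}(x-y^{\rm r})^2+\tfrac{\gamma}{2m}\operatorname{Tr}(S^{-1}x^TL^{\rm r}x),$$

and define $\Phi_{\rm c}$ likewise. Both functions are 1-strongly convex for the rms norm. Their minimizers $x^\circ,z^\circ$ are obtained by applying the resolvents $(I+\gamma L/s_l)^{-1}$ to the columns of $y^{\rm r}$ and $y^{\rm c}$. By Lemma 5.1(a), $\Phi_{\rm r}(x^\circ)\le\Phi_{\rm r}(y^{\rm r})=O(\delta^2)$.

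With $\Delta=GH^T-M^\star$ and $D_{ij}=p^{-1}\mathbf 1_{(i,j)\in\Omega}-1$, the data term of (1) equals

$$c_0+\tfrac12\operatorname{rms}(\Delta)^2+\frac{\langle D\circ\Delta,\Delta\rangle}{2mn}-\frac{\langle Z,\Delta\rangle}{mn}.\tag{13}$$

Here $\circ$ is the entrywise product and $c_0$ does not depend on $(G,H)$. Suppose that a feasible product has the form $xS^{-1}z^T$, with $x-a$ and $z-b$ both $O(\delta)$. By (5) and Lemmas 5.4 and A.2, (13) equals

$$c_1+\tfrac12\operatorname{rms}(x-y^{\rm r})^2+\tfrac12\operatorname{rms}(z-y^{\rm c})^2+\chi(x,z)+o(\delta^2),\tag{14}$$

where $c_1=c_0+O(\delta^2)$ does not depend on $(x,z)$.

*An upper bound on the minimum.* Clip the entries of $x^\circ,z^\circ$ to $[-2\kappa,2\kappa]$, and call the results $\bar x,\bar z$. Clipping is 1-Lipschitz, does not increase the graph term, and moves $y^{\rm r}$ by $o(\delta)$. So $\Phi_{\rm r}(\bar x)\le\Phi_{\rm r}(x^\circ)+o(\delta^2)$, and hence $\bar x=x^\circ+o(\delta)$. The same holds for $\bar z$.

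We have $x^\circ-y^{\rm r}=-\gamma L^{\rm r}x^\circ S^{-1}$. Cauchy–Schwarz for the form $L^{\rm r}$ gives $(y^{\rm r})^T(x^\circ-y^{\rm r})/m=O(\delta^2)$, and so $a^T(x^\circ-y^{\rm r})/m=O(\delta^2)$. Since also $U^T(y^{\rm r}-a)/\sqrt m=o(\delta)$, we get $\chi(\bar x,\bar z)=o(\delta^2)$.

The pair $(\bar xS^{-1/2},\bar zS^{-1/2})$ is feasible, and its ridge term is $\alpha\operatorname{Tr}S+O(\alpha\delta)$. Therefore

$$\min f\le c_1+\alpha\operatorname{Tr}S+\Phi_{\rm r}(x^\circ)+\Phi_{\rm c}(z^\circ)+o(\delta^2).\tag{15}$$

*Locating a minimizer.* Let $(G,H)$ be a minimizer and put $e=\operatorname{rms}(\Delta)$. Its ridge term is at least

$$\alpha\operatorname{Tr}(U^TGH^TV)/\sqrt{mn}\ge\alpha(\operatorname{Tr}S-\sqrt k\,e).$$

The last term of (13) is at most $C\delta e$ in absolute value. The term involving $D$ is $o(1)$ by (17), because the factors are bounded. So (15) forces $e\to0$. Lemma A.2 then bounds that term by $o(e^2)$, and (15) gives

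$$e=O(\delta),\qquad \operatorname{rms}(G)^2+\operatorname{rms}(H)^2\le2\operatorname{Tr}S+O(\delta^2/\alpha).\tag{16}$$

It also shows that the graph terms of $f(G,H)$ are $O(\delta^2)$.

By Lemma A.2, $GH^T=xS^{-1}z^T$, with $x-a$ and $z-b$ both $O(\delta)$ and $V^T(z-b)=0$. In particular $\chi(x,z)=0$. Write $G=xS^{-1/2}Q$ and $H=zS^{-1/2}Q^{-T}$, and put $P=QQ^T$. Then (16) implies $\operatorname{Tr}S(P+P^{-1}-2I)\to0$, so $P\to I$. Consequently the graph terms of $f(G,H)$ agree with those of $\Phi_{\rm r}(x)+\Phi_{\rm c}(z)$ up to $o(\delta^2)$.

Comparing (14) with (15) and using strong convexity, we obtain $x=x^\circ+o(\delta)$ and $z=z^\circ+o(\delta)$. By Lemmas 5.1(b) and 5.3,

$$\operatorname{rms}(x^\circ-a)^2=\|u^{\rm r}-A\|_2^2+o(\delta^2)=\operatorname{mmse}(\mu_{\rm r},\delta)+\|u^{\rm r}-\psi^{\rm r}\|_2^2+o(\delta^2).$$

The same holds for the columns, and (5) completes the proof. ∎

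## 6 Consequences and examples

### 6.1 Intrinsic dimension replaces the rank

Call the row cloud *$d$-flat* if there are orthogonal projections $\Pi_i$ of rank $d$ such that, for all $i,j$,

$$|(I-\Pi_i)(a_j-a_i)|\le C|a_j-a_i|^2,\qquad \|\Pi_i-\Pi_j\|\le C|a_j-a_i|.$$

This holds for points on a fixed compact $C^2$ manifold of dimension $d$, or on its image under a linear map that is bounded and has a bounded inverse. Say that the cloud *fills* its manifold if, in addition, $\operatorname{mmse}(\mu_{\rm r},\delta_{\rm r})/\delta_{\rm r}^2\to d$. The definitions for columns are the same.

For example, suppose that the points are sampled independently from a continuous positive density on such a manifold without boundary, with $\delta\to0$ and $m\delta^d\to\infty$. Then they fill it. Indeed, the histogram on the cells converges in total variation, so Lemma 5.6 replaces $\mu_{\rm r}$ by the sampling law. For that law, Laplace's method shows that the rescaled posterior tends to a Gaussian with identity covariance on the tangent space. Fatou's lemma gives the lower bound $d$, and the upper bound is proved below.

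**Corollary 6.1.** *Assume (A1)–(A4), that $m/n$ is bounded, and that the clouds are $d_{\rm r}$-flat and $d_{\rm c}$-flat. Then*

$$\operatorname{rms}(\hat X-M^\star)^2\le d_{\rm r}\delta_{\rm r}^2+d_{\rm c}\delta_{\rm c}^2+(C\varepsilon^4+o(1))\delta^2.$$

*If both clouds fill their manifolds, then $R^\star=d_{\rm r}\delta_{\rm r}^2+d_{\rm c}\delta_{\rm c}^2+o(\delta^2)$. In that case every global minimizer of (7) with $\gamma=1/\varepsilon$ has squared error at most $R^\star+(C\varepsilon^2+o(1))\delta^2$.*

*Proof.* Put $F=A+\delta\Pi_A\zeta$. Let $a_i$ be the cloud point nearest to $Y$, so that $|a_i-A|\le2\delta|\zeta|$. By flatness, the estimator $a_i+\Pi_i(Y-a_i)$ is within $C\delta^2|\zeta|^2$ of $F$. Thus $\operatorname{mmse}(\mu_{\rm r},\delta)\le(d_{\rm r}+o(1))\delta^2$, and the first claim follows from Theorem 5.5.

If the cloud fills its manifold, this estimator is asymptotically Bayes. By orthogonality, $\|\psi-F\|_2=o(\delta)$. Put $N=Y-F=\delta(I-\Pi_A)\zeta$. Lemma 5.2 gives $\|\mathcal L_YY-N\|_2\le(C\varepsilon^2+o(1))\delta$. Moreover,

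$$\mathcal L_YF-\Pi_A\mathcal L_YY=\varepsilon^{-2}\mathbb E'\big[\omega\{(I-\Pi_A)(A-A')+\delta(\Pi_A-\Pi_{A'})\zeta'\}\big].$$

This is $O(\delta^2)$ in $L^2$, by flatness, Lemma 5.1(a) and the bound $|A-A'|\le|Y-Y'|+\delta|\zeta|+\delta|\zeta'|$. Since $\Pi_AN=0$, both $\mathcal L_YF$ and $\mathcal L_YN-N$ have $L^2$ norm at most $(C\varepsilon^2+o(1))\delta$.

For the contraction $J_t=(I+t\mathcal L_Y)^{-1}$, we have the identity

$$J_tY-F=\frac{N-tJ_t(\mathcal L_YN-N)}{1+t}-tJ_t\mathcal L_YF.$$

Taking $t=1/(\varepsilon s_l)$ in coordinate $l$ gives $\|u^{\rm r}-\psi^{\rm r}\|_2\le(C\varepsilon+o(1))\delta$. The columns are treated in the same way, and Theorem 5.9 applies. ∎

For instance, if the rows and columns of a square rank-$k$ matrix lie along curves, the error drops from $2k\delta^2$ to about $2\delta^2$ or less.

### 6.2 Solving to optimality can be worse than one step

**Proposition 6.2.** *Assume (A2), that $m=n$ is divisible by 4, and that $\delta\to0$. Let $M^\star=a\mathbf 1^T$, where half of the $a_i$ equal $-1$, a quarter equal $1-\delta$, and a quarter equal $1+\delta$. There is $c>0$ such that, for all fixed $0<\varepsilon\le1/2$ and $\gamma\ge0$, every global minimizer of (7) has squared error at least $R^\star+(c-o(1))\delta^2$.*

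*Proof.* Assumptions (A1)–(A4) hold, so Theorem 5.9 applies. Suppose that $\|u^{\rm r}-\psi\|_2\le h\delta$ along a subsequence. We show that $h$ is bounded below.

Put $\phi_\pm=\delta^{-2}(Y\mp1)\mathbf 1_{\pm Y>0}$. By Lemma 5.1(a) and Gaussian tails, the pairs with $YY'<0$ have total $\omega$-weight $O(\delta^r)$ for every $r$, and are negligible. Lemma 5.2 then gives $\|\phi_\pm\|_2+\|\mathcal L_Y\phi_\pm\|_2\le C/\delta$ for large $n$. Test the equation $Y-u^{\rm r}=t\mathcal L_Yu^{\rm r}$, where $t=\gamma/s_1\to\gamma$, against $\phi_\pm$:

$$\big|\mathbb E[(Y-\psi)\phi_\pm]-t\,\mathbb E[\psi\,\mathcal L_Y\phi_\pm]\big|\le C(1+t)h.$$

The first expectation equals $\delta\,\mathbb E[\zeta\phi_\pm]$, which tends to $1/2$. On $\{Y<0\}$ we have $\psi=-1+o(\delta)$ in $L^2$, so $\mathbb E[\psi\mathcal L_Y\phi_-]\to0$.

For the other sign, let $y$ be a random sign plus a standard Gaussian, with $\mathcal L_y$ defined at scale 1. Since $\psi$ is increasing in $Y$, Fatou's lemma applies to the Dirichlet form and gives

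$$\liminf\mathbb E[\psi\mathcal L_Y\phi_+]\ge\tfrac12\mathbb E[\tanh(y)\,\mathcal L_yy].$$

The right side is positive and continuous in $\varepsilon$. By Lemma 5.2 and integration by parts, it tends to $\frac12\mathbb E\tanh'(y)>0$ as $\varepsilon\to0$. It is therefore at least some $c_0>0$ on $(0,1/2]$.

We obtain $1/2\le C(1+\gamma)h$ and $c_0\gamma\le1/2+C(1+\gamma)h$. For small $h$, the second inequality bounds $\gamma$, and the first then bounds $h$ below. ∎

### 6.3 The covering condition

**Remark 6.3.** If $m=n$ and $n\delta^k\to0$, no single estimator attains $R^\star+o(\delta^2)$ for all matrices satisfying (A1), provided that $\kappa$ is large enough in terms of $k$.

To see this, fix $V$ so that the rows of $\sqrt nV$ take $k$ orthogonal values, in nearly equal proportions. Let $M^\star=\sqrt n\,xV^T$ with $x_i=c_i+\delta\xi_i$. Here the $c_i$ are distinct grid points spread over $[-1,1]^k$ with spacing of order $n^{-1/k}\gg\delta$, and the $\xi_i$ are independent vectors of random signs. For every choice of signs, the nearest-point rule shows that $R^\star=o(\delta^2)$. However, even given $V$ and the $c_i$, the $\xi_i$ are observed independently in Gaussian noise of covariance close to $I$. Any estimator therefore gets a positive fraction of the signs wrong, and its squared error is at least $c\delta^2$.

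## 7 Conclusion

Under (A1)–(A4), a similarity graph built from the revealed entries helps because its Laplacian estimates the posterior-mean correction for the matrix's own row and column distributions. The resulting error (2) cannot be improved, to first order, by any method that ignores the order of the rows and columns. One gradient step with the weights (6) approaches it as $\varepsilon\to0$. For $m\asymp n$, the global minimizers of (7) also approach it on clouds that fill manifolds, but not on every matrix.

These results are asymptotic, and their constants may grow exponentially with the rank. They do not cover growing rank, non-Gaussian noise, boundedly many entries per row, or the regime in which $\delta_{\rm r}$ and $\delta_{\rm c}$ are both of order one. We have not analyzed minimizers of (1) without the bound on the factors, and we report no numerical experiments.

## Appendix A The pilot estimate

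Let $\theta=C\sqrt{\log m/(np)}$, which tends to zero by (A2). Let $\mathcal T(N)=N-(I-UU^T)N(I-VV^T)$ be the projection onto the tangent space at $M^\star$.

**Lemma A.1.** *With probability tending to one, $\|D\|\le\theta\sqrt{mn}$, and all $\Gamma_i$ and $\Gamma^{\rm c}_j$ are within $\theta$ of $I$. Moreover,*

$$\|Z\|\le(1+o(1))(\delta_{\rm r}+\delta_{\rm c})\sqrt{mn},\qquad \|U^TZV\|_F=o(\delta\sqrt{mn}).$$

*Proof.* The matrix Bernstein inequality [22] concerns a sum of independent centered matrices of size at most $m$, with norms at most $\ell$ and variance parameter $v$. It bounds the norm of the sum by $C(\sqrt{v\log m}+\ell\log m)$, with probability at least $1-m^{-3}$. For $D$, take $\ell=1/p$ and $v=m/p$. By (A1), $|V_j|^2\le\kappa^4/n$ and $|U_i|^2\le\kappa^4/m$. So for the Gram matrices we may take $\ell=v=\kappa^4/(np)$.

By [1, Theorem 3.1], if $\Omega$ has at most $N_1$ entries per row and $N_2$ per column, then for $0<h\le1/2$,

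$$\mathbb E\big[\|P_\Omega E\|\,\big|\,\Omega\big]\le(1+h)\Big(\sqrt{N_1}+\sqrt{N_2}+5\sqrt{\log n/\log(1+h)}\Big).$$

By (A2) we may take $N_1\sim np$ and $N_2\sim mp$. Gaussian concentration gives the bound on $\|Z\|$. Finally, $\mathbb E\|U^TZV\|_F^2=k^2n\delta^2$. ∎

We also use the following inequality, in the spirit of [2, 5]:

$$|\langle D\circ(GH^T),G'H'^T\rangle|\le\|D\|\Big(\sum_i|G_i|^2|G_i'|^2\Big)^{1/2}\Big(\sum_j|H_j|^2|H_j'|^2\Big)^{1/2}.\tag{17}$$

It holds because the inner product equals $\sum_{ij}D_{ij}\langle G_i\otimes G'_i,H_j\otimes H'_j\rangle$. In particular, $\|D\circ(GH^T)\|\le\|D\|\max_i|G_i|\max_j|H_j|$.

**Lemma A.2.** *Let $X$ have rank at most $k$, row norms at most $C\sqrt n$, and column norms at most $C\sqrt m$. Put $\Delta=X-M^\star$, and assume $e=\operatorname{rms}(\Delta)\le1/(2\kappa)$. Then $X=xS^{-1}z^T$, where $x$ and $z$ have bounded rows, $\operatorname{rms}(x-a)+\operatorname{rms}(z-b)\le Ce$, and $V^T(z-b)=0$. On the event of Lemma A.1,*

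$$\|D\circ\Delta\|\le C\theta\sqrt{mn},\qquad \operatorname{rms}(\mathcal T(D\circ\Delta))\le C\theta e,\qquad |\langle D\circ\Delta,\Delta\rangle|\le C\theta e^2mn.$$

*Proof.* The matrix $S_X=U^TXV/\sqrt{mn}$ is within $e$ of $S$. The choice $x=XV/\sqrt n$, $z=X^TUS_X^{-T}S/\sqrt m$ has the stated properties. The first bound follows from (17). Next write

$$\Delta=\sqrt n(x-a)V^T+\sqrt m\,U(z-b)^T+(x-a)S^{-1}(z-b)^T.$$

Pair $D\circ\Delta$ with $\sqrt n\,wV^T$, for any $w\in\mathbb R^{m\times k}$. The first summand gives $n\sum_iw_i^T(\Gamma_i-I)(x_i-a_i)$, and (17) controls the other two. The total is at most $C\theta e\operatorname{rms}(w)\,mn$. The same bound holds for $\sqrt m\,Uw^T$ with $w\in\mathbb R^{n\times k}$, by using $\Gamma_j^{\rm c}$. This proves the second bound.

It also controls the pairing of $D\circ\Delta$ with the first two summands of $\Delta$. Pair the third summand with each summand of $D\circ\Delta$ using (17). Each such term contains both $x-a$ and $z-b$, and so is at most $C\theta e^2mn$. ∎

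**Lemma A.3.** *Let $\|N\|\le\nu\sqrt{mn}$ with $\nu\le1/(4\kappa)$. Put $X=\mathcal P_k(M^\star+N)$ and $\Delta=X-M^\star$. Then $\operatorname{rms}(\Delta)\le C\nu$ and $\operatorname{rms}(\Delta-\mathcal TN)\le C\nu\operatorname{rms}(\Delta)$.*

*Proof.* The residual $F=N-\Delta$ satisfies $\|F\|\le\|N\|$, $FX^T=0$ and $X^TF=0$. So $\|\Delta\|\le2\|N\|$, which gives the first claim because $\Delta$ has rank at most $2k$.

From $FM^{\star T}=-F\Delta^T$ we get $\|FV\|_F\le\kappa\nu\|\Delta\|_F$, and similarly for $U^TF$. Hence $\|\mathcal TF\|_F\le C\nu\|\Delta\|_F$. Finally, $X=XX^\dagger X$ gives

$$\Delta-\mathcal T\Delta=(I-UU^T)\Delta X^\dagger\Delta(I-VV^T),$$

whose Frobenius norm is at most $C\nu\|\Delta\|_F$. ∎

**Proposition A.4.** *Under (A1)–(A3), the expansion (10) holds.*

*Proof.* We have $X_{t+1}=\mathcal P_k(M^\star+N_t)$ with $N_t=Z-D\circ(\bar X_t-M^\star)$. Along subsequences, either $\delta\to0$ or $\delta$ is bounded below.

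*Case $\delta\to0$.* Put $e_t=\operatorname{rms}(X_t-M^\star)$. The error in a trimmed row or column was at least the norm of the corresponding row or column of $M^\star$. So $\operatorname{rms}(\bar X_t-M^\star)\le\sqrt3\,e_t$.

Starting from (17) at $t=0$, Lemmas A.2 and A.3 show by induction that $\|N_t\|\le C(\delta+\theta)\sqrt{mn}$ and $e_{t+1}\le C(\delta+\theta)$, with constants independent of $t$. For $t\ge1$ they also give

$$\operatorname{rms}(X_{t+1}-M^\star-\mathcal TZ)\le C(\delta+\theta)e_{t+1}+C\theta e_t.\tag{18}$$

Since $\operatorname{rms}(\mathcal TZ)\le C\delta$, it follows that $e_{t+1}\le C\delta+e_t/4$ for large $n$. By the choice of $T$, both $e_{T-1}$ and $e_T$ are $O(\delta)$. Then (18) and the bound on $U^TZV$ yield (10).

*Case $\delta$ bounded below.* Here $T$ is bounded and $\delta_{\rm c}=o(\delta)$. Suppose that $\|N_t-Z\|=o(\sqrt{mn})$, which is true for $t=0$. By Lemma A.1, the matrix $J=(\delta^2+o(1))I-Z^TZ/(mn)$ is positive semidefinite for a suitable $o(1)$ term. The law of large numbers gives $V^TJV=o(1)$, and hence $\|JV\|=o(1)$. Also $\|U^TZ\|_F=O(\delta_{\rm c}\sqrt{mn})$. Therefore, in spectral norm,

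$$\frac{(M^\star+N_t)^T(M^\star+N_t)}{mn}=\delta^2I+VS^2V^T-(I-VV^T)J(I-VV^T)+o(1).$$

The main term has $V$ as its leading eigenspace, with a gap of at least $\kappa^{-2}$. So the projector onto the leading $k$ right singular vectors of $M^\star+N_t$ is $VV^T+o(1)$. It follows that

$$\|X_{t+1}-M^\star-ZVV^T\|=o(\sqrt{mn}),$$

and that the $k$th singular value of $X_{t+1}$ is at least $c\sqrt{mn}$.

Write the singular value decomposition of $X_{t+1}$ as $(\hat U\hat\Sigma)\hat\Sigma^{-1}(\hat V\hat\Sigma)^T$. This shows that $\bar X_{t+1}$ has a factorization with bounded rows. By (17), $\|N_{t+1}-Z\|=o(\sqrt{mn})$, which closes the induction. The remainder has bounded rank, and $\operatorname{rms}(UU^TZ)=o(1)$. This proves (10). ∎
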